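# Group-adapted Fair PageRank Is ∃ℝ-Complete with Three Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhou and Gionis make PageRank fair by reweighting existing edges. Their group-adapted loss asks that the walk restarted in any one group give every group its target share. We ask whether fair weights, when they exist, can be chosen rational and certified efficiently.

The answer changes between two and three groups. With two groups, some optimal reweighting is rational and has polynomial bit size. With three or more, deciding whether the loss can be made zero is complete for the existential theory of the reals, and the optimal weights can be forced to encode any real algebraic number. This holds for every fixed restart probability and target that permit zero loss, and for all fixed modification bounds that are neither zero nor vacuous. Without modification bounds, three groups still force irrational weights.

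## 1 Introduction

PageRank can distribute its mass unevenly among the groups of a network [2]. Wang, Zhou and Gionis [1] correct this by changing the transition probabilities of existing edges, within prescribed bounds, so that each group's score approaches a target.

**Group-adapted fairness.** In a homophilic network, a group receives most of its score from walks that start inside it. The group-adapted loss of [1] therefore restarts the walk in each group in turn, and one transition matrix must serve all these walks. In [1], this loss and its single-restart counterpart are handled by the same gradient method, for any number of groups.

**Can fair weights be written down?** With one restart vector, a change of variables gives a convex quadratic program, so a rational optimum exists. The group-adapted version looks only slightly harder: for three groups, perfect fairness consists of six equations, and every vertex still chooses its weights independently. We show that these six equations can express an arbitrary system of polynomial equations.

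**Our approach.** Since rows are independent, a reduction cannot use a variable twice. Since there are only six equations, it cannot spend one on each pair of copies. A sum of squares is not directly available either, because any linear combination of group scores is monotone along each line within a single row.

We construct a $2\times2$ matrix $F$, affine in the scores, for which $F_{11}-F_{22}+N^2F_{12}^2$ behaves like a sum of squares, where $N$ is a size parameter. Its vanishing forces twelve independent weights to represent each variable, and forces the variables to solve the given system.

**Contributions.**

- For three or more groups, perfect group-adapted fairness under modification bounds is ∃ℝ-complete (Theorem 1). This covers the restart probability and bounds used in the experiments of [1].
- Optimal weights can require algebraic numbers of arbitrary degree. They can be irrational even without modification bounds (Theorem 2).
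- The threshold is sharp: two groups always admit a short rational optimum (Theorem 3).
- Meeting bounds on two costs from two initial states, with one stationary policy of one Markov decision process (MDP), is ∃ℝ-complete (Corollary 1).

The longer proofs appear in the appendices.

## 2 Related work

Group fairness for PageRank was formulated by Tsioutsiouliklis et al. [2]. Work subsequent to [1] considers edge rewiring [3], a variational formulation of the fair score vector [4], and the NP-hard problem of reaching target scores by adding edges [5].

Fercoq et al. [6] showed that, for one restart vector, the edge flows $p_i\hat P_{ij}$ range over a polytope. The single-restart problems of [1] are thus convex quadratic programs in the flows. With several restart vectors, the flows must split in the same proportions at every vertex, and this argument fails. Our two-group result instead uses the polyhedral structure of value functions, an idea from Dadashi et al. [7].

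The closest lower bounds concern Markov models with additional coupling. Chonev [8] and Junges et al. [9] let different transitions share a parameter, and reachability is then ∃ℝ-complete [9]. Suilen and Pérez [10] obtain related hardness when the uncertainty set couples different states. Other results evaluate the same choices under a portfolio of policies of unbounded size [11] or in several environments [12]. Kiefer and Tang [13] prove ∃ℝ-completeness of making two entire trace distributions equal. Gerlach et al. [14] study constraints from several initial states, for history-dependent or deterministic policies.

We have one chain, independent rows and a constant number of linear constraints. We know of no earlier ∃ℝ-hardness result under these three restrictions.

## 3 Problem definition

### 3.1 Preliminaries

An instance consists of a vertex set partitioned into nonempty groups $V_1,\dots,V_K$, with $K\ge2$, and a rational row-stochastic matrix $P$ written in binary. The remaining parameters are also rational: a restart probability $\gamma\in(0,1)$, a target distribution $\phi\in\mathbb R^K$, and modification bounds $\delta,\epsilon\ge0$. Put $\beta=1-\gamma$.

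As in [1], a row-stochastic matrix $\hat P$ is *feasible* if it vanishes wherever $P$ does and
$$|\hat P_{ij}-P_{ij}|\le\delta P_{ij}+\epsilon\quad\text{for all }i,j.$$
For $\epsilon\ge1$ these bounds are vacuous, which gives the unrestricted problem.

Let $y_i\in\mathbb R^K$ list the group scores of the PageRank vector of $\hat P$ that restarts at vertex $i$. These probability vectors are the unique solution of
$$y_i=\gamma e_k+\beta\sum_j\hat P_{ij}\,y_j\qquad(i\in V_k).\tag{3.1}$$
We write $Y(i)$ for the row vector of the first two coordinates of $y_i$.

Inequalities between vectors or matrices are entrywise. We write $[x]$ for the diagonal matrix of a vector $x$, $\circ$ for the entrywise product, $\otimes$ for the Kronecker product, and $J$ for an all-ones matrix of the appropriate size.

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. It contains NP and is believed to be larger [15].

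### 3.2 Perfect group-adapted fairness

**Definition 1** (Group-adapted loss [1]).
$$L_g(\hat P)=\frac1{K^2}\sum_{\ell=1}^K\Big\|\frac1{|V_\ell|}\sum_{i\in V_\ell}y_i-\phi\Big\|_2^2 .$$
A feasible matrix with zero loss is *perfectly fair*.

**Problem 1** (Perfect fairness). Given an instance, decide whether a perfectly fair matrix exists.

*Remark.* Perfect fairness requires $\phi_k>\gamma$ for every $k$. Indeed, $y_{ik}\ge\gamma$ on $V_k$, so $\phi_k\ge\gamma$. In case of equality, $y_{ik}=\gamma$ throughout $V_k$. Then (3.1) gives $y_{ik}\le\beta\gamma$ outside $V_k$, and the other groups miss the target.

Except in Theorem 3, we treat the parameters as fixed constants satisfying
$$K\ge3,\qquad \phi_k>\gamma\ \text{ for all }k,\qquad(\delta,\epsilon)\ne(0,0).\tag{3.2}$$
In particular, $\gamma<1/3$.

## 4 Reduction

### 4.1 Quadratic equations

It is ∃ℝ-complete to decide whether integer polynomials of degree at most two have a common zero in the closed unit ball [16]. We normalize such a system in three steps.

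1. Add a slack variable and an equation placing the solution on the unit sphere.
2. Homogenize with a new variable $t_1$.
3. Add a variable equal to each pairwise sum, and remove mixed products using $2t_it_j=(t_i+t_j)^2-t_i^2-t_j^2$.

We obtain equations
$$g_j(t)=l_j^{\mathsf T}t+q_j^{\mathsf T}(t\circ t)=0,\qquad t\in\mathbb R^m,\tag{4.1}$$
with integer vectors $l_j,q_j$. Their solution set $Z$ is closed under scalar multiplication, and $\|t\|_\infty\le2|t_1|$ on $Z$. The original system is solvable exactly when $Z\neq\{0\}$, and the coordinates of its solutions are ratios $t_i/t_1$.

### 4.2 From many equations to four inequalities

Let $n=12m$ and define
$$u=(1,-2,1,-1,2,-1),\qquad\iota(t)=(t\otimes u,\ t\otimes u)\in\mathbb R^n .$$
Each $t_i$ is a coordinate of $\iota(t)$, and the first coordinate is $t_1$. The following proposition is the main step. It is proved in Appendix A.

**Proposition 1.** *From (4.1) one can compute in polynomial time a rational $\eta_0>0$ and rational matrices $B\in[1,3]^{2\times n}$, $G\in\mathbb R^{n\times n}$, $C\in\mathbb R^{n\times2}$ with the following property. For $\|x\|_\infty\le\eta_0$, the matrix*
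$$F(x)=B[x]\,(I-G[x])^{-1}C$$
*is defined, and*
$$F(x)\le0\iff F(x)=0\iff x\in\iota(Z).$$

Each $x_i$ occupies a single diagonal position, so it can be controlled by a single vertex.

### 4.3 From matrices to graphs

A *gadget* is an instance with three kinds of vertices:

- *hubs* $h_k\in V_k$, for $k=1,\dots,K$, whose only edges are self-loops;
- *anchors* $f_1\in V_1$ and $f_2\in V_2$, whose only edges go to $h_2$ and $h_1$, respectively;
- *inner vertices*, which lie in $V_3$ and have out-degree two.

For $\epsilon<1$, define the constants
$$\pi=(1-\epsilon)/4,\qquad\kappa=1/\lceil 50/\min(\gamma,1-\epsilon)\rceil .$$

**Proposition 2.** *Let $\epsilon<1$. From (4.1) one can construct in polynomial time a gadget with distinguished inner vertices $c_1,\dots,c_n,o_1,o_2$ such that the following hold, where $\pi+\xi_i$ denotes the new weight of the first edge of $c_i$.*

*(a) If a feasible matrix satisfies $Y(o_1),Y(o_2)\le(3\kappa,3\kappa)$, then $\xi=\iota(t)$ for some $t\in Z$ with $t_1>0$.*

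*(b) If $Z\ne\{0\}$, some feasible matrix satisfies $Y(o_1)=Y(o_2)=(3\kappa,3\kappa)$.*

The difficulty is that the edges storing $B$, $G$ and $C$ may themselves be reweighted. In Appendix B we place each intended weight at the lower end of its allowed interval, and arrange that raising it cannot decrease the outputs.

### 4.4 From prescribed scores to fairness

The last step, proved in Appendix C, also applies when $\epsilon\ge1$.

**Proposition 3.** *Take a gadget, two lists $O_1,O_2$ of inner vertices with repetitions allowed, and integer vectors $w_\ell\in[0,|O_\ell|]^2$. In polynomial time one can add vertices, with no incoming edges and out-degree at most $K$, so that all groups have equal size and the following holds. A feasible reweighting of the gadget extends to a perfectly fair matrix if and only if*
$$\sum_{o\in O_\ell}Y(o)=w_\ell\qquad(\ell=1,2).\tag{4.2}$$

## 5 Complexity and rationality analysis

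### 5.1 Three or more groups

**Theorem 1.** *Fix any parameters satisfying (3.2) with $\epsilon<1$. Then Problem 1 is ∃ℝ-complete, even when the groups have equal size and all out-degrees are at most $K$.*

*Proof.* Feasibility, (3.1) and $L_g=0$ form a polynomial system in $\hat P$ and $y$, which gives membership. For hardness, apply Proposition 3 to the gadget of Proposition 2. Let $O_\ell$ consist of $1/\kappa$ copies of $o_\ell$, and let $w_\ell=(3,3)$. A perfectly fair matrix then exists exactly when $Z\ne\{0\}$. ∎

**Theorem 2.** *Fix any parameters satisfying (3.2).*

*(a) If $\epsilon<1$, then for every real algebraic number $\alpha$ there is an instance of optimal loss zero in which the entries of every optimal matrix generate a field containing $\alpha$.*

*(b) If $\epsilon\ge1$, there is an instance of optimal loss zero with no rational optimal matrix.*

The proof is in Appendix D.

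### 5.2 Two groups

**Theorem 3.** *For $K=2$, with all parameters part of the input, $L_g$ has a rational minimizer of polynomial bit size. Hence deciding whether the optimal loss is at most a given rational number is in NP.*

The proof is in Appendix E. Theorem 2 therefore fails for two groups, and so does Theorem 1 unless NP = ∃ℝ.

### 5.3 Extension to Markov decision processes

**Corollary 1.** *Fix a rational discount factor in $(2/3,1)$. Consider an MDP with at most two actions per state, two cost functions and two initial states. It is ∃ℝ-complete to decide whether some stationary randomized policy keeps all four expected discounted costs at or below a given bound.*

*Proof.* Use Proposition 2 with $K=3$, uniform $\phi$, $\delta=0$ and $\epsilon=1/2$, taking $\beta$ to be the discount factor. The feasible rows of each gadget vertex form a segment. With its endpoints as the actions, stationary policies correspond to feasible matrices. By (3.1), $Y(i)$ lists the discounted costs from $i$ for the cost functions $\gamma\mathbf 1_{V_1}$ and $\gamma\mathbf 1_{V_2}$. Take $o_1,o_2$ as initial states and $3\kappa$ as the bound. Membership follows as in Theorem 1. ∎

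With one initial state or one cost function, this problem is solved by linear programming.

## 6 Conclusion

Exact group-adapted fairness has short rational certificates for two groups. For three groups, it is as hard as solving arbitrary polynomial equations over the reals.

Our lower bounds concern exact optimization, use weighted input graphs, and do not rule out good approximations. For the unrestricted case $\epsilon\ge1$, we proved that irrational weights first become necessary at three groups, but we did not prove ∃ℝ-hardness. We leave that case open.

## A Proof of Proposition 1

We use three parameters $\mu,\tau,\eta\in(0,1]$, chosen in that order, and assume $\|x\|_\infty\le\eta$.

Call a quantity *moderate* if it is bounded by a fixed polynomial in $m$, the number of equations, and the largest absolute coefficient in (4.1). *Small* means at most the reciprocal of a suitable moderate quantity. For small $\eta$, every constant hidden in $O(\cdot)$ below is moderate, uniformly in $\mu$ and $\tau$, because it comes from a bounded number of matrix products and Neumann series. All three parameters can therefore be chosen with polynomial bit size.

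### A.1 A block of size six

Define $a_1,b_1,a_2,b_2$ by the following table.

| | vector | entrywise product with $u$ |
|---|---|---|
| $a_1$ | $(1,0,0,-1,-1,0)$ | $(1,0,0,1,-2,0)$ |
| $b_1$ | $(0,1,1,0,0,-1)$ | $(0,-2,1,0,0,1)$ |
| $a_2$ | $(1,1,0,-1,0,0)$ | $(1,-2,0,1,0,0)$ |
| $b_2$ | $(0,0,1,0,-1,-1)$ | $(0,0,1,0,-2,1)$ |

The vector $u$ and the four products each have coordinate sum zero. Moreover,
$$a_k\circ b_k=0,\qquad a_1+b_1=a_2+b_2.\tag{A.1}$$

Let $A_r$ be the $r\times r$ matrix with entries $\operatorname{sign}(i-j)$, and put
$$S_1=\frac12\begin{pmatrix}0&-1&0&0&0&0\\0&0&0&0&0&0\\-1&0&2&1&0&0\\-2&1&4&2&0&0\\0&2&1&0&0&-1\\1&0&-2&-1&0&0\end{pmatrix},\qquad S_2=S_1^{\mathsf T}+A_6 .$$
Direct multiplication gives, for $k=1,2$,
$$S_ku=a_k,\quad S_k(u\circ a_k)=0,\quad S_k^{\mathsf T}u=b_k,\quad S_k^{\mathsf T}(u\circ b_k)=0.\tag{A.2}$$
For $k=2$, use $A_6u=(1,0,-1,-1,0,1)$ together with
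$$\begin{aligned}S_1(u\circ b_2)&=A_6(u\circ b_2)=(0,0,1,2,0,-1),\\-S_1^{\mathsf T}(u\circ a_2)&=A_6(u\circ a_2)=(1,0,-2,-1,0,0).\end{aligned}$$

The vectors $u,\ u\circ a_1,\ u\circ b_1,\ u\circ a_2$ are linearly independent. Extend them, in this order, to a fixed rational basis of $\mathbb R^6$, and let $\zeta_0,\dots,\zeta_5$ be the dual basis. Set
$$H_1=2\zeta_1\zeta_2^{\mathsf T}+\sum_{r=3}^5\zeta_r\zeta_r^{\mathsf T},\qquad H_2=(\zeta_1-\zeta_2)(\zeta_1-\zeta_2)^{\mathsf T}.$$
By (A.1), $u\circ b_2=u\circ a_1+u\circ b_1-u\circ a_2$. Hence $H_k$ annihilates $u$ and $u\circ a_k$, while $H_k^{\mathsf T}$ annihilates $u$ and $u\circ b_k$. Also,
$$w^{\mathsf T}(H_1+H_2)w=\sum_{r=1}^5(\zeta_r^{\mathsf T}w)^2.\tag{A.3}$$

### A.2 An exact expansion

Let $N=6m$. Define $N\times N$ matrices $G_1,G_2$ with diagonal blocks $S_1+\mu H_1$ and $S_2-\mu H_2$, respectively. Both have all-ones blocks below the diagonal and zero blocks above it. Then
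$$G_1-G_2^{\mathsf T}=A_N+\mu H,\qquad H=I_m\otimes(H_1+H_2).\tag{A.4}$$

With $\Delta=\operatorname{diag}(1,\dots,N)$, put
$$G_0=\begin{pmatrix}G_1&0\\0&G_2\end{pmatrix},\qquad E=\begin{pmatrix}\mathbf 1&0\\0&\mathbf 1\end{pmatrix}\in\mathbb R^{2N\times2},\qquad U=\begin{pmatrix}I&I\\\Delta&-\Delta\end{pmatrix}.$$

Write $x=(s+\Delta v,\ s-\Delta v)$. Decompose $s=t\otimes u+d$, where each block of $d$ is orthogonal to $\zeta_0$. Then
$$W:=U[x]U^{-1}=T+D,\qquad T=[\iota(t)],\qquad D=\begin{pmatrix}[d]&[v]\\ [\Delta^2v]&[d]\end{pmatrix}.$$
Let $\rho^2=\|d\|_2^2+\|v\|_2^2$. We have $\rho=O(\eta)$ and $t=O(\eta)$, and $\rho=0$ exactly when $x=\iota(t)$.

Define $R(W)=W(I-G_0W)^{-1}$ and $F^0=E^{\mathsf T}R(W)E$. Put $\lambda_k=\mathbf 1+t\otimes a_k$ and $\nu_k=\mathbf 1+t\otimes b_k$. Equations (A.2), the zero sums and the annihilation properties of $H_k$ give
$$G_k[t\otimes u]\lambda_k=\lambda_k-\mathbf 1,\qquad G_k^{\mathsf T}[t\otimes u]\nu_k=\nu_k-\mathbf 1 .$$
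Consequently,
$$\mathcal L:=(I-G_0T)^{-1}E=\begin{pmatrix}\lambda_1&0\\0&\lambda_2\end{pmatrix},\qquad\mathcal N:=(I-G_0^{\mathsf T}T)^{-1}E=\begin{pmatrix}\nu_1&0\\0&\nu_2\end{pmatrix}.$$
The zero sums also give $E^{\mathsf T}R(T)E=E^{\mathsf T}T\mathcal L=0$.

The standard resolvent identities
$$\begin{aligned}R(W)-R(T)&=(I-WG_0)^{-1}D(I-G_0T)^{-1},\\(I-WG_0)^{-1}&=(I-TG_0)^{-1}\big(I+DG_0(I-WG_0)^{-1}\big)\end{aligned}$$
now yield
$$F^0=\mathcal N^{\mathsf T}D\mathcal L+\mathcal N^{\mathsf T}DG_0(I-WG_0)^{-1}D\mathcal L.\tag{A.5}$$

### A.3 Forcing the copies to agree

For a $2\times2$ matrix $M$, let $\Psi(M)=M_{11}-M_{22}+N^2M_{12}^2$.

The diagonal entries of the first term of (A.5) are $d^{\mathsf T}(\nu_k\circ\lambda_k)$ for $k=1,2$. By (A.1), they are exactly equal. The second term is $E^{\mathsf T}DG_0DE+O(\eta\rho^2)$. Hence
$$F^0_{11}-F^0_{22}=d^{\mathsf T}(G_1-G_2^{\mathsf T})d-(\Delta^2v)^{\mathsf T}(G_1-G_2^{\mathsf T})v+O(\eta\rho^2).$$
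With $\sigma_k=v_1+\dots+v_k$, equation (A.5) also gives $F^0_{12}=\sigma_N+O(\eta\rho)$.

Next,
$$-(\Delta^2v)^{\mathsf T}A_Nv=-\sum_{j<i}(i^2-j^2)v_iv_j=\sum_{k=1}^{N-1}(2k+1)\,\sigma_k(\sigma_k-\sigma_N).$$
We have $\sigma_k(\sigma_k-\sigma_N)\ge(\sigma_k^2-\sigma_N^2)/2$ and $\sum_{k=1}^{N-1}(2k+1)=N^2-1$. Therefore
$$-(\Delta^2v)^{\mathsf T}A_Nv+N^2\sigma_N^2\ \ge\ \sum_{k=1}^N\sigma_k^2\ \ge\ \tfrac14\|v\|_2^2 .$$

Using (A.4) and $d^{\mathsf T}A_Nd=0$, we obtain
$$\Psi(F^0)\ge\mu\,d^{\mathsf T}Hd+\big(\tfrac14-O(\mu)\big)\|v\|_2^2-O(\eta\rho^2).$$
By (A.3), $d^{\mathsf T}Hd$ is at least an absolute positive constant times $\|d\|_2^2$. Choosing $\mu$ small and then $\eta$ small gives, for an absolute constant $c>0$,
$$\Psi(F^0)\ge c\mu\rho^2.\tag{A.6}$$

### A.4 Adding the equations

Let $\Phi$ and $\Theta$ be matrices with $2N$ rows whose $j$-th columns are, respectively,
$$(l_j\otimes\zeta_0+q_j\otimes\zeta_1,\ 0)\qquad\text{and}\qquad(l_j\otimes\zeta_0+q_j\otimes\zeta_2,\ 0).$$
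Write $g=(g_j(t))_j$. We have $[t\otimes u]\lambda_1=t\otimes u+(t\circ t)\otimes(u\circ a_1)$, and the same identity holds with $\nu_1$ and $b_1$. Thus
$$\Phi^{\mathsf T}R(T)E=ge_1^{\mathsf T},\qquad E^{\mathsf T}R(T)\Theta=e_1g^{\mathsf T}.$$
Replacing $T$ by $W$ changes these matrices by $O(\rho)$.

Put $G'=G_0+\tau\Theta\Phi^{\mathsf T}$ and $F'=E^{\mathsf T}W(I-G'W)^{-1}E$. With $R=R(W)=O(\eta)$, the Woodbury identity gives
$$\begin{aligned}F'&=F^0+\tau\,E^{\mathsf T}R\Theta\,(I-\tau\Phi^{\mathsf T}R\Theta)^{-1}\,\Phi^{\mathsf T}RE\\&=F^0+\tau\Big(\|g\|_2^2\,e_1e_1^{\mathsf T}+O\big(\rho\|g\|_2+\rho^2+\eta\|g\|_2^2\big)\Big).\end{aligned}\tag{A.7}$$
If $x\in\iota(Z)$, then $\rho=0$ and $g=0$, so $F'=0$ by (A.5) and (A.7).

For general $x$ and small $\eta$, equations (A.6) and (A.7) and the AM–GM inequality give
$$\Psi(F')\ge c\mu\rho^2+\tau\big(\tfrac12\|g\|_2^2-O(\rho^2)\big).$$
For small $\tau$, it follows that
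$$\Psi(F')\le0\ \Longrightarrow\ x\in\iota(Z).\tag{A.8}$$

### A.5 Changing coordinates

Let
$$\Gamma=\begin{pmatrix}2&1/N\\2&-1/N\end{pmatrix},\qquad\Lambda=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\Omega=\operatorname{diag}(1,-1)\,\Gamma^{-1}\Lambda^{-1},$$
and define
$$B=\Gamma E^{\mathsf T}U,\qquad G=U^{-1}G'U,\qquad C=U^{-1}E\,\Omega .$$
The columns of $E^{\mathsf T}U$ are $(1,\pm i)$ for $1\le i\le N$, so the entries of $B$ lie in $[1,3]$. We have $F(x)=\Gamma F'\Omega$, which vanishes on $\iota(Z)$.

Conversely, suppose $F(x)\le0$, and let $|F|$ be the sum of the absolute values of its entries. Then
$$F'_{11}-F'_{22}=\operatorname{tr}(F(x)\Lambda)\le-|F|.$$
Since $F'$ is both $O(\eta)$ and $O(|F|)$, we also have $N^2(F'_{12})^2=O(\eta)|F|$. For small $\eta$ this gives $\Psi(F')\le0$, and (A.8) applies. Take $\eta_0=\eta$. ∎

## B Proof of Proposition 2

In any gadget, $Y(h_3)=0$, $Y(f_1)=(\gamma,\beta)$ and $Y(f_2)=(\beta,\gamma)$. Inner vertices satisfy $Y(i)=\beta\sum_j\hat P_{ij}Y(j)$.

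**Lower limits.** If a vertex has original weights $(w,1-w)$, its first weight may move by at most $\delta\min(w,1-w)+\epsilon$, within $[0,1]$. The function $w-\delta\min(w,1-w)-\epsilon$ is continuous and piecewise linear, with value $-\epsilon$ at $0$ and $1-\epsilon$ at $1$. So for every rational $\theta\in(0,1-\epsilon)$, we can compute a rational $w\in(0,1)$ for which the least feasible first weight is $\theta$. We call $\theta$ the *lower limit*.

**Mixers.** Let $\omega=\kappa\beta^{n+3}/(2n)$. Call an affine form $b+\sum_iw_iY(c_i)$ *admissible* if $b\in[2\kappa,4\kappa]^2$ and $0<w_i\le2\omega$ for all $i$.

Since $\beta>2\gamma$, such a vector $b$ is a positive combination of $Y(f_1)$ and $Y(f_2)$, with coefficients summing to at most $8\kappa$. List $f_1,f_2,c_1,\dots,c_n$ as $s_1,\dots,s_{n+2}$. The form can then be written as $\sum_j\beta^j\omega_jY(s_j)$, where
$$\omega_j>0,\qquad\omega_1+\omega_2\le8\kappa/\beta^2\le18\kappa,\qquad\sum_{j\ge3}\omega_j\le\kappa\beta .$$
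Put $\theta_j=\omega_j/(1-\sum_{i<j}\omega_i)\le2\omega_j$. Then
$$\sum_j\theta_j\le38\kappa<\min(\gamma,1-\epsilon),\qquad\sum_{j\ge3}\theta_j\le2\kappa\beta.\tag{B.1}$$

The *mixer* for this form consists of new inner vertices $m_1,\dots,m_{n+2}$. The first edge of $m_j$ goes to $s_j$ and has lower limit $\theta_j$. Its second edge goes to $m_{j+1}$, where $m_{n+3}=h_3$.

Since $\theta_j\prod_{i<j}(1-\theta_i)=\omega_j$, the value $Y(m_1)$ equals the given form whenever the mixer is at its lower limits. We call $m_1$ the *head*.

**The gadget.** Let $\mathbf Y$ be the $n\times2$ matrix with rows $Y(c_i)$. Define the following affine functions of $\mathbf Y$:
$$\bar M=3\kappa J+\omega J\mathbf Y,\qquad z=\mathbf Y/\beta-\bar M,\qquad M^o=3\kappa J+\eta Bz,$$
$$M^+=\bar M+(1-\pi)\eta(C+Gz),\qquad M^-=\bar M-\pi\eta(C+Gz).$$

For a sufficiently small rational $\eta\in(0,\eta_0]$ of polynomial bit size, every row of $M^+$, $M^-$ and $M^o$ is admissible. Indeed, the constant terms are $3\kappa+O(\eta)$, and the coefficients in $M^\pm$ are $\omega+O(\eta)$. The coefficient matrix of $M^o$ is $\eta B(I/\beta-\omega J)$, whose entries lie between $\eta(1-3n\omega)>0$ and $3\eta/\beta$.

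Build one mixer for each row. The first and second edges of $c_i$ go to the heads for row $i$ of $M^+$ and $M^-$, respectively. The outputs $o_1,o_2$ are the heads for the rows of $M^o$.

Let $r=\min(\pi,\delta\pi+\epsilon)>0$. For $i\ge2$, give the first edge of $c_i$ original weight $\pi$, so that all $|\xi_i|\le r$ are allowed. Give the first edge of $c_1$ lower limit $\pi+r/4$, so that $\xi_1\ge r/4$.

**Mixers at their lower limits.** In this case (3.1) gives
$$\mathbf Y/\beta=(\pi I+[\xi])M^++((1-\pi)I-[\xi])M^-=\bar M+\eta[\xi](C+Gz).$$
Thus $z=[\eta\xi](C+Gz)$. Since $\|\xi\|_\infty\le1$, we can solve for $z$ and obtain
$$\begin{pmatrix}Y(o_1)\\Y(o_2)\end{pmatrix}=3\kappa J+\eta F(\eta\xi).\tag{B.2}$$

If $Z\ne\{0\}$, choose $t\in Z$ with $t_1=r/4$. Then $\xi=\iota(t)$ has $\xi_1=r/4$ and $\|\xi\|_\infty\le r$, so it is feasible. Proposition 1 and (B.2) prove part (b).

**Arbitrary feasible weights.** Given a feasible $\hat P$, let $\tilde P$ keep the same $\xi$ but put every mixer at its lower limits. Let $\hat Y$ and $\tilde Y$ be the corresponding values on the whole gadget.

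Under $\tilde P$, both coordinates are at least $2\kappa$ at every head, and hence at least $2\kappa\beta$ at every $c_i$. At the anchors they are at least $\gamma$. At $m_{j+1}$ they are at most $\sum_{i>j}\theta_i$. By (B.1), we therefore have $\tilde Y(s_j)\ge\tilde Y(m_{j+1})$ throughout every mixer.

Passing from $\tilde P$ to $\hat P$ only moves weight from $m_{j+1}$ to $s_j$, so $(\hat P-\tilde P)\tilde Y\ge0$. The usual policy-comparison identity gives
$$\hat Y-\tilde Y=\beta(I-\beta\hat P)^{-1}(\hat P-\tilde P)\tilde Y\ge0 .$$

Under the hypothesis of (a), equation (B.2) for $\tilde P$ now implies $F(\eta\xi)\le0$. By Proposition 1 and the scale invariance of $Z$, we get $\xi=\iota(t)$ with $t\in Z$. Finally, $t_1=\xi_1>0$. ∎

## C Proof of Proposition 3

By (3.2), $\psi_\ell=(\phi-\gamma e_\ell)/\beta$ is a strictly positive probability vector. Suppose every group has size $M$. By (3.1), perfect fairness is equivalent to
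$$\sum_{i\in V_\ell}\sum_j\hat P_{ij}y_j=M\psi_\ell\qquad(\ell=1,\dots,K).\tag{C.1}$$
Since $y_{h_k}=e_k$, a vertex pointing only to hubs contributes its vector of edge weights to the left side.

Let $s$ be the number of gadget vertices plus $|O_1|+|O_2|$. Take $M$ to be a sufficiently large constant multiple of $s$ for which all $M\psi_\ell$ are integral.

For $\ell\ge3$, fill $V_\ell$ to size $M$ with *spare* vertices pointing to the hubs with weights $\psi_\ell$. For $\ell=1,2$, fill $V_\ell$ as follows.

1. For each entry of $O_\ell$, add a vertex whose only edge goes to that entry.
2. For $k=1,2$, add vertices whose only edge goes to $h_k$, until $V_\ell$ has exactly $M\psi_{\ell k}-w_{\ell k}$ such vertices, counting its hub and anchor.
3. Fill to size $M$ with spare vertices pointing to $h_3,\dots,h_K$, with weights proportional to $\psi_{\ell3},\dots,\psi_{\ell K}$.

The added vertices do not affect the values on the gadget. For $\ell=1,2$, the first two coordinates of (C.1) are exactly (4.2). This proves necessity.

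Conversely, assume (4.2). Give all spare vertices of a group the same new row, determined by the remaining coordinates of (C.1). This row sums to one: every other vertex contributes a probability vector, and the right side of (C.1) has coordinate sum $M$.

Each group has $\Omega(M)$ spare vertices, and the new row differs from the original by $O(s/M)$. The original edge weights are positive constants and $(\delta,\epsilon)\ne(0,0)$. The new row is therefore feasible once $M/s$ is a large enough constant. ∎

## D Proof of Theorem 2

**Part (a).** After rational scaling, assume $|\alpha|\le1/2$. Let $d$ be its degree. Choose rationals $a$ and $0<b\le1/2$ such that $\alpha$ is the only root of its minimal polynomial in $[a-b,a+b]$.

Take the equations $z_{j+1}=z_1z_j$ for $1\le j<d$, the minimal polynomial written as an affine equation in $z_1,\dots,z_d$, and $(z_1-a)^2+z_0^2=b^2$. This system has a solution in the unit ball, and every solution has $z_1=\alpha$.

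Apply the reduction of Theorem 1. The optimal loss is zero. By Proposition 2(a), in every optimal matrix $\alpha$ is a ratio of two coordinates of $\xi$.

**Part (b).** Use four inner vertices $c_1,\dots,c_4$, and put $c_0=h_1$. For $j\le3$, vertex $c_j$ points to $c_{j-1}$ with weight $x_j$ and to $h_2$ with weight $1-x_j$. Vertex $c_4$ points to $h_2$ and $h_3$. Let all original weights be $1/2$. Since $\epsilon\ge1$, every choice of weights is feasible.

Write $Y(c_j)=(p_j,q_j)$. For $j\le3$,
$$p_j=\beta x_jp_{j-1},\qquad q_j=\beta x_jq_{j-1}+\beta(1-x_j).$$
If $p_3>0$, then $q_j/p_j-q_{j-1}/p_{j-1}=\beta/p_j-1/p_{j-1}$. Summing gives
$$\frac{q_3}{p_3}=\frac\beta{p_3}-1-\gamma\Big(\frac1{p_1}+\frac1{p_2}\Big).\tag{D.1}$$

Since $\beta>2/3$, we can choose the weights so that
$$p_1=\frac{2+\sqrt2}8,\qquad p_2=\frac{2-\sqrt2}8,\qquad p_3=\frac1{32}.$$
Then $p_1+p_2=1/2$ and $1/p_1+1/p_2=16$, so $Y(c_3)$ is rational by (D.1). Since $p_4=0$, we can choose the weights of $c_4$ so that $Y(c_1)+Y(c_2)+Y(c_4)$ is rational too.

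Prescribe these two rational vectors through Proposition 3, clearing denominators by repetition. The resulting instance has a perfectly fair matrix. By (D.1), every such matrix satisfies $p_1+p_2=1/2$ and $1/p_1+1/p_2=16$. Hence $x_1=p_1/\beta$ is irrational. ∎

## E Proof of Theorem 3

Let $Q_i$ be the polytope of feasible rows at vertex $i$, and let $z_i=y_{i1}$. For two groups, $L_g$ is a convex quadratic function of $z$. Since (3.1) has a unique solution, a vector $z$ comes from a feasible matrix if and only if
$$\frac{z_i-\gamma\mathbf 1_{V_1}(i)}\beta\in\{q^{\mathsf T}z:q\in Q_i\}\qquad\text{for all }i.$$

An optimal vector $z^*$ exists by compactness. Let $q_i^-$ and $q_i^+$ be vertices of $Q_i$ that minimize and maximize $q^{\mathsf T}z^*$. They have polynomial bit size. Consider the polytope
$$\Pi=\big\{0\le z\le1:\ \beta(q_i^-)^{\mathsf T}z\le z_i-\gamma\mathbf 1_{V_1}(i)\le\beta(q_i^+)^{\mathsf T}z\ \text{ for all }i\big\}.$$
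It contains $z^*$. Each of its points is realized by taking row $i$ to be a suitable convex combination of $q_i^-$ and $q_i^+$. Thus minimizing over $\Pi$ gives the global optimum.

A convex quadratic function with rational coefficients has a rational minimizer of polynomial bit size on a nonempty rational polytope [17]. For this minimizer, the coefficient of each convex combination solves one rational linear equation. We obtain an optimal matrix of polynomial bit size, whose feasibility and loss can be checked in polynomial time. ∎
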